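# Performance Limits of Radar Detection with m-Sequences, Even Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radar transmits a sequence of length $N$ and receives the echo of at most $r$ targets. Their positions on the delay-Doppler grid are arbitrary, and their attenuation vector is uniform on the sphere. Fish and Gurevich showed that, with a pseudo-random sequence, a threshold test is asymptotically reliable for $r\le N^{1-\delta}$. We prove that for m-sequences of length $N=q^2-1$, even without noise, a reliable detector exists if and only if $r=o(N/\log N)$. The same holds for the Alltop sequence in white noise of amplitude between $\exp(-N^{0.9})$ and $1$. For $\sqrt N\ll r\ll N$, no noise, and at most one false target on average, we find the optimal worst-case miss probability of these m-sequences within a factor $2+o(1)$. The upper bound applies to all pseudo-random sequences, and an explicit family with $r\asymp N^{3/4}$ attains its constant.

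## I. Introduction

A radar that faces many targets is disturbed both by noise and by the interference among their echoes. Interference has a known structure, so one may hope that a sufficiently elaborate receiver can remove it. In this note we show that, for some of the standard radar sequences, no receiver can.

We write $\mathcal H=\mathbb C(\mathbb Z_N)$, $V=\mathbb Z_N\times\mathbb Z_N$, and $e(t)=\exp(2\pi it/N)$. The standard basis of $\mathbb C^V$ is $(\mathbf 1_v)$. For $T\subset V$, the subspace of vectors supported on $T$ is $\mathbb C^T$. Logarithms are natural, and $a\ll b$ means $a=o(b)$.

### A. Model of Digital Radar

We use the model of [1]. The radar transmits a unit vector $S\in\mathcal H$. Put
$$[\pi(\tau,\omega)S][n]=e(\omega n)S[n-\tau],\qquad \Phi x=\sum_{v\in V}x_v\,\pi(v)S .$$
A *scene* is a nonempty set $T\subset V$ of targets. Its echo is
$$R=\Phi\alpha+\mathcal W .$$

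*Assumption* (**Uniformity**): The attenuation vector $\alpha$ is uniform on the unit sphere of $\mathbb C^T$.

*Assumption* (**Independence**): The noise $\mathcal W$ is independent of $\alpha$, and its law is the same for all scenes.

Both assumptions are in force throughout. *White noise of amplitude $\sigma\ge0$* has independent circular complex Gaussian entries of variance $\sigma^2/N$. The noiseless case $\mathcal W=0$ satisfies the square root cancellation assumption of [1].

### B. Objectives of the Paper

Fish and Gurevich [1] proved that the pseudo-random (PR) method is asymptotically reliable on all scenes with at most $N^{1-\delta}$ targets. They observed that noise defeats it when $r$ exceeds $N$ by a power of $N$. We ask how much their theorem can be improved if the detector is arbitrary and the noise is removed.

Thresholding guarantees up to sparsity of order $N/\log N$ are known for random signs or supports [2], [3]. The logarithmic factor in the standard converses for arbitrary detectors [4], [5] comes from the noise, and disappears with it. Small dependent sets [6], [7] give noiseless converses for specially chosen amplitudes, but random amplitudes largely escape such examples [8]. Symmetries of $S$ are also known to cause linear dependencies among its shifts [9], [10].

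Here we find order $r^2/N$ dependencies among $r$ shifts, which is the largest order that pseudo-randomness permits. We then show that they force the logarithmic loss with random amplitudes and no noise.

## II. Ambiguity Function and Pseudo-Random Sequences

### A. Ambiguity Function

The ambiguity function is $\mathcal A(f,g)[v]=\langle\pi(v)f,g\rangle$. A unit vector $S$ is *$B$-pseudo-random* if $|\mathcal A(S,S)[v]|\le B/\sqrt N$ for all $v\ne0$. We take $B\ge1$. The *PR method with threshold $t$* reports the points $v$ at which $|\mathcal A(S,R)[v]|>t$.

### B. Two Classical Sequences

Let $q$ be a prime power and $N=q^2-1$. Let $g$ generate $\mathbb F_{q^2}^\times$, and let $\psi$ be the canonical additive character of $\mathbb F_{q^2}$. The corresponding *m-sequence* [11] is
$$S[n]=\psi(g^n)/\sqrt N .$$
For $q=2^j$ this is the usual binary maximal length sequence of period $4^j-1$. Its ambiguity values are Gauss sums divided by $N$, so it is $B$-pseudo-random with $B=q/\sqrt N=1+o(1)$. Since $\psi(x^q)=\psi(x)$, it satisfies
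$$S[qn]=S[n],\qquad n\in\mathbb Z_N. \tag{1}$$

For prime $N\ge5$, the *Alltop sequence* is $S[n]=e(n^3)/\sqrt N$. It is $1$-pseudo-random [12].

## III. Performance of Arbitrary Detectors

A *detector* is a measurable, possibly randomized, rule that assigns a set $\widehat T\subset V$ to the echo. It may depend on $S$, on the law of the noise, and on an upper bound $r$ for $|T|$. Like the PR method, it is not told $|T|$ itself. Its probability of detection and expected number of false targets are
$$P_D(T)=\frac{\mathbb E|\widehat T\cap T|}{|T|},\qquad E_{FT}(T)=\mathbb E|\widehat T\setminus T| .$$
The *optimal miss probability* is
$$\mathcal M(r,\varepsilon)=\inf\ \max_{|T|\le r}\big(1-P_D(T)\big),$$
where the infimum is over all detectors with $E_{FT}(T)\le\varepsilon$ whenever $|T|\le r$.

Our asymptotic estimates concern the regime
$$r=o(N),\qquad \Lambda:=\log\frac{r^2}{N\varepsilon}\to\infty,\qquad \Lambda=o(r^2/N). \tag{2}$$
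For fixed $\varepsilon>0$ this just says $\sqrt N\ll r\ll N$. We put
$$F(c)=1-\exp(-c\,r\Lambda/N).$$

The main result is a lower bound that holds for every detector.

**Theorem III.1 (Error floor).** *Assume (2).*

*(i) Let $N=q^2-1$, and let $S$ be an m-sequence, or any other unit vector satisfying (1). Then for every law of the noise, including $\mathcal W=0$,*
$$\mathcal M(r,\varepsilon)\ge(1-o(1))\,F(1/2).$$

*(ii) Let $S$ be the Alltop sequence, let $\varepsilon\le1$, and let the noise be white of amplitude $0<\sigma\le1$. If $\log N\cdot\log\frac{N}{\sigma\varepsilon}=o(r^2/N)$, then*
$$\mathcal M(r,\varepsilon)\ge(1-o(1))\,F(1/4).$$

Part (i) of the next theorem is a routine sharpening of [1], in the spirit of [2]. Part (ii) uses a different detector, with no claim of computational efficiency.

**Theorem III.2 (Achievable performance).** *Let $S$ be $B$-pseudo-random.*

*(i) Let the noise be white of amplitude $\sigma\ge0$, let $0<\varepsilon\le1$, and put $\lambda=\log(4N^2/\varepsilon)$. On every scene with at most $r$ targets, the PR method with threshold $t=(B+\sigma)\sqrt{\lambda/N}$ satisfies*
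$$E_{FT}\le\varepsilon,\qquad 1-P_D\le(B+2\sigma)^2\,r\lambda/N .$$

*(ii) If $\mathcal W=0$, $B=O(1)$, and (2) holds, then $\mathcal M(r,\varepsilon)\le(1+o(1))F(B^2)$.*

Since $F(1)\le2F(1/2)$, the two theorems determine the noiseless optimum for our m-sequences within a factor $2+o(1)$ throughout (2). For the class of all pseudo-random sequences, the constant in the upper bound cannot be lowered.

**Theorem III.3 (Sharp constant).** *For infinitely many $N$ there are an explicit $B$-pseudo-random sequence, with $B=O(1)$, and an integer $r\asymp N^{3/4}$, such that for $\mathcal W=0$ and every $\varepsilon$ satisfying (2),*
$$\mathcal M(r,\varepsilon)=(1+o(1))\,F(B^2).$$

**Corollary III.4 (Maximal number of targets).** *Let the noise be white. Suppose that either $S$ is an m-sequence of length $q^2-1$ and $0\le\sigma\le1$, or $S$ is the Alltop sequence and $\exp(-N^{0.9})\le\sigma\le1$.*

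*Detectors with $P_D\to1$ and $E_{FT}\to0$, uniformly over scenes with at most $r$ targets, exist if and only if*
$$r=o(N/\log N).$$
*In that case the PR method is such a detector. If $r\log N/N\to\infty$, then $\mathcal M(r,1)\to1$.*

**Remark III.5 (Rate of convergence).** Fish and Gurevich suspected that the true rate in their theorem is polynomial. Take $r=\lfloor N^{1-\delta}\rfloor$ and $\varepsilon=N^{-a}$, with $0<\delta<1/2$ and $a\ge0$ fixed. For our m-sequences and $0\le\sigma\le1$, the theorems give
$$\mathcal M(r,\varepsilon)\asymp N^{-\delta}\log N .$$
In this range, therefore, their suspicion about $P_D$ is correct even for the best detector.

**Remark III.6 (Scope).** The noiseless lower bound does not hold for every pseudo-random sequence. For almost every $S$, any $N$ of its shifts are linearly independent [13]. An exactly known echo then determines a scene of fewer than $N$ targets almost surely.

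## IV. Conclusions

In white noise of bounded amplitude, the range $r\le N^{1-\delta}$ of [1] extends to $r=o(N/\log N)$. No theorem about all pseudo-random sequences and all scenes of at most $r$ targets can go further, whatever the detector and even with no noise. The counterexamples are classical sequences with asymptotically optimal $B$. We have not determined the exact constant for m-sequences, which lies between $1/2$ and $1$.

## V. Proofs of the Theorems

We first explain the idea. Suppose that $r$ shifts satisfy $k$ linear relations, spread evenly over them. The echo says nothing about the component of $\alpha$ along these relations, so a fraction $\kappa=k/r$ of the variance of each coefficient is hidden.

Now place targets at all of these shifts except for $h$ vacancies, where $h$ is a small multiple of $k$. Most relations survive, and each vacancy resembles a target of relative power $\kappa$. To reject all but $\varepsilon$ of the vacancies, a detector must also reject true targets of relative power below about $\kappa\log(h/\varepsilon)$. Relative powers are nearly exponentially distributed, which produces the function $F$.

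The formal proof rests on five lemmata, proved in Section VI. For a subspace $K\subset\mathbb C^V$, let $\Pi_K$ be the orthogonal projection onto $K$, and put $a_v(K)=\|\Pi_K\mathbf 1_v\|^2$. These numbers increase with $K$, and their sum is $\dim K$.

**Lemma V.1 (One vacancy).** *Let $K\subset\mathbb C^U$ have dimension $k$, with $2\le k\le|U|-2$. Let $v\in U$ satisfy $a:=a_v(K)<1$. Let $Q$ and $Q_v$ be the laws of $(I-\Pi_K)\alpha$ for the scenes $U$ and $U\setminus\{v\}$. Then for all $\gamma,\theta\in(0,1)$ and every measurable $f:\mathbb C^U\to[0,1]$,*
$$\int(1-f)\,dQ\ \ge\ (1-\gamma)\big(1-\exp(-k\theta a)\big)-\frac{3a}{\gamma}(1-\theta)^{-k}\int f\,dQ_v .$$

Let $c=c(N)$ stay between two positive constants. We say that $K=K(N)$ is *$c$-spread* if $K\subset\mathbb C^U$ for a set $U$ with $|U|\le r$, and
$$\dim K\sim c\,r^2/N,\qquad \max_v a_v(K)\le(1+o(1))\,c\,r/N .$$

**Lemma V.2 (Many vacancies).** *Assume (2), and let $K$ be $c$-spread. Suppose that either*

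*(a) $\Phi K=0$; or*

*(b) $\varepsilon\le1$, the noise is white with $\sigma>0$, and $\|\Phi x\|\le\frac{\sigma\varepsilon}{r\sqrt N}\|x\|$ for all $x\in K$.*

*Then $\mathcal M(r,\varepsilon)\ge(1-o(1))F(c)$.*

**Lemma V.3 (Relations from symmetry).** *Let $N=q^2-1$, let $S$ satisfy (1), and let $2\le L\le q+1$. There are a set $U$ of size $L(q+1)$ and a subspace $K\subset\mathbb C^U\cap\ker\Phi$ with*
$$\dim K=\binom L2,\qquad a_v(K)=\frac{L-1}{2(q+1)}\quad(v\in U).$$

**Lemma V.4 (Approximate relations).** *Under the hypotheses of Theorem III.1(ii), there is a $\frac14$-spread subspace satisfying condition (b).*

**Lemma V.5 (Extremal sequence).** *Let $p$ be prime, and let $\ell\mid p-1$ satisfy $20\le\sqrt p/\ell\le61$. Put $N=p(p-1)$ and $r=p\ell$. As $p\to\infty$, there is an explicit $B$-pseudo-random sequence, with $B\sim\sqrt p/\ell$, for which $\ker\Phi$ contains a $B^2$-spread subspace.*

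We will use the concavity inequality
$$1-\exp(-bx)\ge b\,(1-\exp(-x)),\qquad 0\le b\le1,\ x\ge0. \tag{3}$$
In particular, $F(c')\sim F(c)$ whenever $c'\sim c$.

**Proof of Theorem III.1.** For (i), take $L=\lfloor r/(q+1)\rfloor$. By (2), $L\to\infty$ and $L=o(q)$. Hence the subspace of Lemma V.3 is $\frac12$-spread, and Lemma V.2(a) applies. Part (ii) follows from Lemmata V.4 and V.2(b). ∎

**Proof of Theorem III.2.** Let $|T|=s\le r$. For a unit vector $z\in\mathbb C^T$, the probability that $|\langle\alpha,z\rangle|^2>x$ equals $(1-x)^{s-1}$ for $0\le x<1$, and zero for $x\ge1$. Consequently,
$$1-sx\le P\big(|\langle\alpha,z\rangle|^2>x\big)\le\exp(1-sx),\qquad x\ge0. \tag{4}$$

Write $\langle R,\pi(v)S\rangle=\langle\alpha,z_v\rangle+\nu_v$. Here $z_v\in\mathbb C^T$ has entries $\langle\pi(v)S,\pi(w)S\rangle$, $w\in T$, and $\nu_v$ is circular Gaussian of variance $\sigma^2/N$. If $v\in T$, then $\|z_v\|\ge1$. If $v\notin T$, then $\|z_v\|^2\le B^2s/N$, so for every $\lambda>0$,
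$$P\big(|\langle\alpha,z_v\rangle|^2>B^2\lambda/N\big)\le\exp(1-\lambda). \tag{5}$$

**(A)** *Proof of (i).* We have $P(|\nu_v|^2>\sigma^2\lambda/N)\le\exp(-\lambda)$. Together with (5), this gives $E_{FT}\le4N^2\exp(-\lambda)=\varepsilon$.

A target $v$ is missed only if $|\langle\alpha,z_v\rangle|\le t+|\nu_v|$. By (4) and independence, this has probability at most
$$r\,\mathbb E(t+|\nu_v|)^2\le r\big(t+\sigma/\sqrt N\big)^2\le(B+2\sigma)^2r\lambda/N .$$

**(B)** *Proof of (ii).* We first shorten the list of candidates, using the genericity and rank arguments of Tropp [8].

Consider the finitely many subspaces spanned by sets of shifts of $S$. One that does not contain $\Phi\mathbb C^T$ contains $R$ with probability zero. Thus, almost surely, the intersection of those containing $R$ equals $\Phi\mathbb C^T$. The detector can therefore find the set
$$U=\{v:\pi(v)S\in\Phi\mathbb C^T\}\supset T,$$
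which depends only on $T$.

Let $m=|U|$, and let $G$ be the Gram matrix of these $m$ shifts. Its rank is at most $s$, so
$$m^2=(\operatorname{tr}G)^2\le s\operatorname{tr}G^2\le s\,(m+B^2m^2/N).$$
For large $N$ we have $B^2r/N\le1/2$, and this gives $m-s\le2B^2r^2/N$.

Now report the points $v\in U$ with $|\mathcal A(S,R)[v]|^2>B^2\lambda/N$, where
$$\lambda=\log\frac{6B^2r^2}{N\varepsilon}\sim\Lambda .$$
By (5), $E_{FT}\le(m-s)\exp(1-\lambda)\le\varepsilon$. Since $\lambda/N\to0$, each target is missed with probability at most
$$1-(1-B^2\lambda/N)^r=(1+o(1))F(B^2).\qquad∎$$

**Proof of Theorem III.3.** We use the following special case of a theorem of Koukoulopoulos [14, Theorem 1.6]. For every large $x$ there is a prime $p$ such that $p-1\in(x/2,x]$ has a divisor $\ell\in(\sqrt x/60,\sqrt x/30]$.

These pairs satisfy the hypotheses of Lemma V.5, and $p\ell\asymp N^{3/4}$. Lemma V.2(a) gives the lower bound, and Theorem III.2(ii) gives the upper bound. ∎

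**Proof of Corollary III.4.** If $r=o(N/\log N)$, apply Theorem III.2(i) with $\varepsilon=1/N$.

Otherwise, for some $C>0$, we have $r\ge r':=\lfloor CN/\log N\rfloor$ along a subsequence. Theorem III.1 applies to $r'$ and $\varepsilon=1$, with $\Lambda\sim\log N$. Along that subsequence,
$$\mathcal M(r,1)\ge\mathcal M(r',1)\ge1-\exp(-C/4)-o(1),$$
which excludes reliable detection. If $r\log N/N\to\infty$, the inequality holds along the whole sequence for every $C$. ∎

## VI. Proofs of Lemmata

**Proof of Lemma V.1.** The claim is trivial for $a=0$, so let $a>0$. Put $n=|U|$ and
$$u=\frac{(I-\Pi_K)\mathbf 1_v}{\sqrt{1-a}},\qquad E=K\oplus\mathbb Cu,\qquad E_0=E\cap\mathbf 1_v^\perp .$$
Then $u$ is a unit vector, $\mathbf 1_v\in E$, and $\dim E_0=k$. Since $|\langle u,\mathbf 1_v\rangle|^2=1-a$, the projection of $u$ onto $E_0$ has squared norm $a$. The complement $E^\perp$ in $\mathbb C^U$ has dimension $d=n-k-1\ge1$, and $\mathbb C^{U\setminus\{v\}}=E_0\oplus E^\perp$.

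For either scene, write $\alpha=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta$ with unit vectors $\xi\in E$ and $\zeta\in E^\perp$. Write also $\langle\xi,u\rangle=\sqrt X\,\phi$ with $|\phi|=1$. Then
$$(I-\Pi_K)\alpha=\sqrt{\rho X}\,\phi\,u+\sqrt{1-\rho}\,\zeta .$$
Representing $\alpha$ as a normalized Gaussian vector shows that, in both scenes, $\rho,X,\phi,\zeta$ are independent and $\phi,\zeta$ are uniform. The remaining laws are:

- for $U$: $\ \rho\sim\mathrm{Beta}(k+1,d)$ and $X\sim\mathrm{Beta}(1,k)$;
- for $U\setminus\{v\}$: $\ \rho\sim\mathrm{Beta}(k,d)$ and $X/a\sim\mathrm{Beta}(1,k-1)$.

On $\{X<a\}$, the density of the first joint law with respect to the second is therefore
$$\frac{(n-1)\rho}{k}\cdot\frac{ka\,(1-X)^{k-1}}{(k-1)(1-X/a)^{k-2}} .$$
Since $(k+1)/(k-1)\le3$, this is at most $(3a/\gamma)(1-\theta)^{-k}$ on the event
$$\mathcal G=\Big\{\rho\le\frac{k+1}{\gamma n},\ \ X\le\theta a\Big\}.$$

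For the scene $U$ we have $\mathbb E\rho=(k+1)/n$. Markov's inequality and independence give
$$P(\mathcal G)\ge(1-\gamma)\big(1-(1-\theta a)^k\big)\ge(1-\gamma)\big(1-\exp(-k\theta a)\big).$$
For the same scene, $\mathbb E(1-f)\ge P(\mathcal G)-\mathbb E(f1_{\mathcal G})$. Bounding the last term by the density estimate completes the proof. ∎

**Proof of Lemma V.2.** Let $k=\dim K$, and choose $\kappa\sim cr/N$ with $a_v(K)\le\kappa$ for all $v$. By (2), $k\to\infty$ and $\kappa\to0$. Fix $\gamma\in(0,1/2)$, and put
$$h=\lceil\gamma k\rceil,\qquad k'=k-h+1\ge(1-\gamma)k,\qquad \theta=(1-\gamma)\Lambda/k' .$$
By (2), $\theta\to0$. Hence $(1-\theta)^{-k'}=\exp((1-\gamma+o(1))\Lambda)$.

For each $Z\subset U$ of size $h-1$, choose a subspace $K_Z\subset K\cap\mathbb C^{U\setminus Z}$ of dimension $k'$. The numbers $a_v(K_Z)$ are at most $\kappa$ and sum to $k'$. In particular, $|U\setminus Z|\ge k'/\kappa\ge k'+2$ for large $N$.

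Fix a detector with $E_{FT}\le\varepsilon$ on all scenes of size at most $r$.

**Case 1.** *Condition (a) holds.* Let $v\in U\setminus Z$, and let $f(y)$ be the probability that the detector reports $v$ on the input $\Phi y+\mathcal W$. Since $\Phi\alpha=\Phi(I-\Pi_{K_Z})\alpha$, Lemma V.1 and (3) give
$$\begin{aligned}P_{U\setminus Z}(v\notin\widehat T)\ \ge\ &(1-\gamma)^2\,\frac{a_v(K_Z)}{\kappa}\big(1-\exp(-\kappa\Lambda)\big)\\&-\frac{3\kappa}{\gamma}(1-\theta)^{-k'}\,P_{U\setminus(Z\cup\{v\})}(v\in\widehat T),\end{aligned} \tag{6}$$
where the subscripts indicate the scenes.

Average (6) over a uniform $Z$ and a uniform $v\in U\setminus Z$. The left side becomes the average of $1-P_D(U\setminus Z)$. The average of $a_v(K_Z)/\kappa$ is at least $k'/(\kappa r)\ge1-\gamma-o(1)$.

Given the set $Z\cup\{v\}$, the point $v$ is uniform among its $h$ elements, and reporting any of them is a false detection. Thus the last probability in (6) has average at most
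$$\varepsilon/h=O(\exp(-\Lambda)).$$
The subtracted term therefore has average $o(\kappa)$. Since $1-\exp(-\kappa\Lambda)\ge\kappa/2$ for large $N$, we obtain
$$\max_{|T|\le r}\big(1-P_D(T)\big)\ge\big((1-\gamma)^3-o(1)\big)F(c),$$
uniformly in the detector. As $\gamma$ is arbitrary, the claim follows.

**Case 2.** *Condition (b) holds.* The relative entropy between the laws of $y+\mathcal W$ and $y'+\mathcal W$ is $N\|y-y'\|^2/\sigma^2$. By Pinsker's inequality, replacing $\Phi\alpha$ with $\Phi(I-\Pi_{K_Z})\alpha$ changes each probability in (6) by at most $\varepsilon/r$.

On the right side, this at most doubles the bound $\varepsilon/h$. On the left side, it costs at most $1/r=o(\kappa)$. The argument of Case 1 then gives the same conclusion. ∎

**Proof of Lemma V.3.** Let $\Gamma=(q-1)\mathbb Z_N$. The map $j\mapsto(q-1)j$ is an isomorphism from $\mathbb Z_{q+1}$ onto $\Gamma$, and $q\tau=-\tau$ for $\tau\in\Gamma$. The functions $n\mapsto e(\omega n)$, $\omega\in\Gamma$, are the characters of the quotient $\mathbb Z_{q+1}$ of $\mathbb Z_N$.

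Choose $\mathcal L\subset\Gamma$ of size $L$, and put $U=\mathcal L\times\Gamma$. The vectors
$$x_{\tau,j}=\frac1{\sqrt{q+1}}\sum_{\omega\in\Gamma}e(-\omega j)\,\mathbf 1_{(\tau,\omega)},\qquad \tau\in\mathcal L,\ j\in\mathbb Z_{q+1},$$
form an orthonormal basis of $\mathbb C^U$. They satisfy
$$(\Phi x_{\tau,j})[n]=\begin{cases}\sqrt{q+1}\,S[n-\tau],& n\equiv j \pmod{q+1},\\ 0,&\text{otherwise.}\end{cases}$$

For distinct $\tau,\tau'\in\mathcal L$, let $j\in\mathbb Z_{q+1}$ be the unique solution of $(q-1)j=-\tau-\tau'$. If $n\equiv j\pmod{q+1}$, then in $\mathbb Z_N$
$$q(n-\tau)=n+(q-1)n+\tau=n-\tau' .$$
By (1), $S[n-\tau]=S[n-\tau']$ for all such $n$. Therefore
$$(x_{\tau,j}-x_{\tau',j})/\sqrt2\in\ker\Phi .$$

Take one such vector for each unordered pair, and let $K$ be their span. Since $\tau$ and $j$ determine $\tau'$, no basis vector is used twice, so these $\binom L2$ vectors are orthonormal. At each coordinate $(\tau,\omega)\in U$, exactly $L-1$ of them are nonzero, each with squared modulus $1/(2(q+1))$. ∎

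**Proof of Lemma V.4.** We use the following consequence of [15, Theorem 1]. For odd $m\le N/2$ and $0<\eta<1/2$, the matrix $(e(ij)/\sqrt N)_{0\le i,j<m}$ has at least
$$m^2/N-O\big(\log N\cdot\log(1/\eta)\big) \tag{7}$$
singular values whose squares are at least $1-\eta$. The implied constant is absolute.

Let $m$ be the largest odd integer not exceeding $r/2$. Put $\eta=(\sigma\varepsilon)^2/N^3$ and
$$U=\{(0,i):0\le i<m\}\cup\{(1,6j):0\le j<m\}.$$
Completing the square gives
$$\langle\pi(0,i)S,\pi(1,6j)S\rangle=\frac1N\sum_n e\big(3n^2+(i-6j-3)n+1\big)=\frac{b_i\,b'_j\,e(ij)}{\sqrt N},$$
where $|b_i|=|b'_j|=1$. Hence the Gram matrix of the shifts in $U$ is
$$\begin{pmatrix}I&C\\C^*&I\end{pmatrix},$$
where $C$ has entries of modulus $N^{-1/2}$ and the same singular values as the matrix above.

Let $s_1,\dots,s_k$ be the singular values with $s_l^2\ge1-\eta$, and let $x_l,y_l$ be corresponding orthonormal left and right singular vectors. We have $k(1-\eta)\le\operatorname{tr}CC^*=m^2/N$. By hypothesis, the error in (7) is $o(r^2/N)$. Thus $k\sim r^2/(4N)$.

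The vectors $(x_l,-y_l)/\sqrt2$ are orthonormal eigenvectors of the Gram matrix, with eigenvalues $1-s_l\le\eta$. Their span $K$ satisfies (b), because $r\le N$. Finally,
$$(1-\eta)\sum_{l\le k}|x_l(i)|^2\le(CC^*)_{ii}=m/N,$$
and likewise for the $y_l$. Hence $a_v(K)\le m/(2N(1-\eta))\sim r/(4N)$. ∎

**Proof of Lemma V.5.** Put $\psi(x)=\exp(2\pi ix/p)$. All multiplicative characters, including the trivial one, are taken to vanish at $0$.

We use Weil's bound [16] in the following form. Let $x_1,\dots,x_j\in\mathbb F_p$ be distinct, let $\chi_1,\dots,\chi_j$ be multiplicative characters, and let $f$ be a polynomial of degree $d<p$, with $d=0$ for constants. If $d\ge1$ or some $\chi_i$ is nontrivial, then
$$\Big|\sum_{x\in\mathbb F_p}\psi(f(x))\prod_{i=1}^j\chi_i(x-x_i)\Big|\le(j+d-1)\sqrt p. \tag{8}$$

Identify $\mathbb Z_N$ with the cyclic group $\mathbb F_p\times\mathbb F_p^\times$. Let $\chi_0$ be a character of order $\ell$, and put
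$$D=\{(x,y):x\ne0,\ \chi_0(x)=\chi_0(y)\},\qquad N'=N-|D|\sim p^2 .$$
Define the unit vector
$$S(x,y)=\frac{1-1_D(x,y)}{\sqrt{N'}}\ \psi\big(x^3+(x+1)y\big).$$
Its ambiguity values away from the origin are
$$A=\sum_{x,y}\psi(bx)\chi(y)\,S(x+a,ty)\,\overline{S(x,y)},\qquad (a,t,b,\chi)\ne(0,1,0,1).$$
We claim that $N'|A|\le(p-1)\sqrt p/\ell$.

**Case 1.** $(a,t)=(0,1)$. Substituting $y=xz$ on $D$ gives
$$N'A=-\sum_{z\in\ker\chi_0}\chi(z)\sum_{x\ne0}\psi(bx)\chi(x).$$
The first sum has $(p-1)/\ell$ terms, and the second has modulus at most $\sqrt p$.

**Case 2.** $(a,t)\ne(0,1)$. Insert
$$1_D(x,y)=\frac1\ell\sum_{j=1}^{\ell}\chi_0^j(x)\overline{\chi_0^j(y)}$$
in both factors. This writes $N'A$ as a linear combination, with coefficients of total modulus at most $4$, of sums
$$\Sigma=\sum_xw(x)\,\psi\big((x+a)^3-x^3+bx\big)\sum_{y\ne0}\chi'(y)\,\psi(y\,g(x)).$$
Here $g(x)=(t-1)(x+1)+ta$ is a nonzero polynomial. The weight $w$ has one of the forms $1$, $\chi_1(x)$, $\chi_2(x+a)$, $\chi_1(x)\chi_2(x+a)$.

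If $\chi'$ is trivial, the inner sum is $-1$ except at one value of $x$ at most, where it is $p-1$. Thus $|\Sigma|\le2p$.

If $\chi'$ is nontrivial, the inner sum is $\overline{\chi'(g(x))}$ times a fixed Gauss sum of modulus $\sqrt p$. The remaining sum has the form (8), with $j\le3$ and $d\le2$. For $a\ne0$ we have $d=2$. For $a=0$ we have $t\ne1$, and the point $-1$ carries the nontrivial character $\overline{\chi'}$. So (8) applies, and $|\Sigma|\le4p$.

Altogether $N'|A|\le16p\le(p-1)\sqrt p/\ell$, which proves the claim. Hence $S$ is $B$-pseudo-random with
$$B=\frac{\sqrt N\,(p-1)\sqrt p}{\ell N'}\sim\frac{\sqrt p}{\ell}.$$

Let $U$ consist of the $r=p\ell$ pure frequency shifts $\psi(bx)\chi_0^j(y)$. These are the characters of $\mathbb F_p\times(\mathbb F_p^\times/\ker\chi_0)$, and $D$ is the preimage of $p-1$ points of this quotient. The normalized Fourier coefficient vectors of the indicators of these points are orthonormal in $\mathbb C^U$, with entries of modulus $r^{-1/2}$. They lie in $\ker\Phi$, since $S$ vanishes on $D$. Their span $K$ satisfies
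$$\dim K=p-1\sim B^2r^2/N,\qquad a_v(K)=\frac{p-1}{r}\sim B^2r/N\quad(v\in U).\qquad∎$$
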